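# Exact Background Subtraction in Polarization Measurements with an Unstable Detector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the background in a polarization measurement can be removed exactly. A sequential procedure reads signal-window and sideband events and returns any prescribed number of independent events with precisely the distribution of the pure signal. The efficiency and the spin-dependent background are unknown. They may differ between bins and may change after every event, even in response to earlier data. We give a necessary and sufficient condition for an instability to be removable in this sense. We also find the largest number of pure events obtainable from $n$ recorded events in $o(n)$ stable bins. One procedure attains this number asymptotically without knowing any rate, and it does at least as well under arbitrary drift with the same bin averages.

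## 1. Introduction

Spin asymmetries are attractive observables because the detector efficiency drops out of them. Manayenkov [1] showed that this cancellation is exact at any statistics. The counting asymmetry $\xi$ of a nonempty bin has the physical asymmetry as its mean. Small bins and short runs can therefore be combined without studying the efficiency, even when it is unstable. He also found that background destroys this property: the background-subtracted ratio $\eta$ is biased, and a systematic error survives the combination of bins.

We ask whether the background can be removed from the events themselves. If it can, every exact statement about a background-free sample becomes available, including the unbiasedness of $\xi$, its variance and its confidence levels.

Number the events by $t=1,2,\dots$. Event $t$ falls into a bin $j_t$, which may specify a kinematic cell, a period of running, or both. Bin $j$ has a known analysing power $b_j$ with $0<b_j\le\alpha<1$, and we write $b_t=b_{j_t}$. For $\Lambda^0\to p\pi^-$ one has $b=\alpha\cos\theta$; a negative sign is absorbed by exchanging the spin labels. The polarization $S$ lies in a known closed interval $J\subset[-1,1]$ of positive length.

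Each event carries a spin label $\sigma_t=\pm1$ and a sign $\omega_t$, equal to $+1$ in the signal window and $-1$ in the sideband. Both spin states are exposed on a common clock, for example by rapid random reversal. The instantaneous rates in a bin are
$$
E\,(1+\sigma bS)+B_\sigma\quad(\omega=+1),\qquad B_\sigma\quad(\omega=-1). \tag{1}
$$
The nonnegative quantities $E,B_+,B_-$ are unknown and depend arbitrarily on the bin, the time and the past.

Let $\pi_t$ be the distribution of $(\sigma_t,\omega_t)$ given the past, the bin and the current rates, and let $\mathbf E_t$ be the corresponding expectation. For a trial value $s\in J$ put
$$
a_t(s)=\omega_t(\sigma_t-b_ts),\qquad v_t=\omega_tb_t,\qquad \rho_t=\mathbf E_t\,\omega_t .
$$
Then $1-\alpha\le|a_t(s)|\le2$, and (1) is equivalent to
$$
\mathbf E_t\,a_t(S)=0,\qquad \rho_t\ge0. \tag{2}
$$
A *regime* is any rule for choosing $j_t$ and $\pi_t$ subject to (2). It is *live* if $\liminf n^{-1}\sum_{t\le n}b_t\rho_t>0$ almost surely, that is, if the signal does not die out.

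Fix $0<b_0\le\alpha$. A *pure event* is a sign equal to $+1$ with probability $f(S)=(1+b_0S)/2$. A procedure reads the data, may use independent random numbers, and stops after $\tau$ events. It is *exact* if, for every $S\in J$ and every live regime, it stops almost surely and returns $m$ independent pure events. The asymmetry of its output then satisfies, with no approximation,
$$
\langle\xi\rangle=b_0S,\qquad \delta\xi^2=(1-b_0^2S^2)/m. \tag{3}
$$

Sequential stopping cannot be avoided, even in one stable bin and even if samples may be discarded as in [1]. Indeed, for a fixed number of events, the acceptance probability $A(\pi)$ and the mean $Z(\pi)$ of one output (counted as zero on rejection) are polynomials in $\pi$. Exactness gives $b\,Z\,\mathbf E_\pi\omega=b_0A\,\mathbf E_\pi\omega\sigma$ on an open set, and hence everywhere. At a strictly positive $\pi$ with $\mathbf E_\pi\omega=0\ne\mathbf E_\pi\omega\sigma$ this forces $A=0$, so no sample is ever accepted.

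The usual treatments of background use event weights [2, 3] and justify their errors asymptotically. Betting martingales give valid confidence intervals for dependent data [4], but they do not produce a background-free sample.

Exact simulation from independent, identically distributed data is the subject of Bernoulli factories, beginning with Keane and O'Brien [5]. Nacu and Peres [6] gave factories for differences and quotients, which cover one stable bin with a known lower bound on the signal fraction. For repeated sampling from a fixed experiment, Li and Liu [7] showed that exact sequential reproduction is governed by Kullback–Leibler divergences. Thus the appearance of these divergences for a stable source is not new.

Those constructions need a fixed input distribution. Here no distribution need ever recur, and only the equation (2) persists. The closest work on such sources that we know is that of Beigi, Etesami and Gohari [8], who used martingales to extract nearly fair bits from adversarial dice. Their output carries no unknown parameter, whereas ours must depend on $S$ in an exactly prescribed way.

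Section 2 constructs an exact procedure and characterizes the removable instabilities. Section 3 determines the number of pure events that can be obtained. The asymptotic estimates are collected in the Appendix.

## 2. Exact subtraction in an arbitrary regime

In this section the observations may be of any kind. Observation $t$ supplies a vector $a_t(s)\in\mathbb R^r$, continuous in $s\in J$, with components bounded by $2$. We assume that $\mathbf E_ta_t(S)=0$ and that almost surely
$$
\liminf_{n\to\infty}\ \inf_{|s-S|\ge\delta}\ \frac1n\Big|\sum_{t\le n}a_t(s)\Big|>0\qquad\text{for every }\delta>0. \tag{4}
$$
In a live regime, (4) follows from $a_t(s)=a_t(S)+(S-s)v_t$ and the law of large numbers for bounded martingale differences.

**Theorem 1.** *Let $P_0(s,\cdot)$ be a strictly positive distribution on a finite set, continuous in $s\in J$. There is a procedure which, under the assumptions above, stops almost surely and returns $k$ with probability $P_0(S,k)$.*

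To obtain $m$ pure events, take for $P_0$ the binomial distribution
$$
Q_s(k)=\binom mk f(s)^k(1-f(s))^{m-k}
$$
and arrange $k$ plus signs and $m-k$ minus signs in random order.

For each trial value $s$, the procedure keeps the distribution that it still has to deliver if $s$ is true. A *state* is a strictly positive distribution $P(s,\cdot)$ that is continuous in $s$. Inequalities between distributions are understood at every $k$. Two moves are allowed.

* A *bet* replaces $P(s,k)$ by $P(s,k)+H_t(s,k)\cdot a_t(s)$. The stake $H_t$ is fixed before the outcome is seen, and the result must be a state for every outcome.
* A *split* is allowed if $P(s,\cdot)>x\kappa$ for all $s$, where the number $x\in(0,1)$ and the distribution $\kappa$ do not depend on $s$. With probability $x$ we draw the output from $\kappa$ and stop. Otherwise we continue from $(P-x\kappa)/(1-x)$.

After stopping, replace the state by the point mass at the output. Under both moves, $P(S,k)$ is a bounded martingale. Hence **any procedure built from these moves is exact if it stops almost surely**. The purpose of the bets is to make the distributions belonging to different $s$ overlap.

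Two sequences of bets with the same initial state can be *glued* by forming $\chi(s)P_t+(1-\chi(s))P'_t$, where $\chi:J\to[0,1]$ is continuous and fixed in advance. Each sequence need only be defined on the support of its weight.

A *capital* is a nonnegative process $W_t(s)$, continuous in $s$, which starts at $1$ and has increments of the form $H_t(s)\cdot a_t(s)$. The next lemma uses a mixture of stopped capitals, a device also found in [9].

**Lemma 1.** *Let $P$ be a state and $\kappa$ a distribution with $P(s,\cdot)>x_0(s)\kappa$, where $x_0$ is continuous and $0<x_0\le1/2$. Let $W$ be a capital with $W_t\le(1+c)W_{t-1}$, where $0<c\le1$. Call $s$ settled once $W_t(s)$ has reached $1/x_0(s)$. There is a sequence of bets starting from $P$ such that*
$$
P_t(s,\cdot)>(1+c)^{-3}\kappa\qquad\text{for every settled }s .
$$

*Proof.* Stop $x_0W_t$ when it first reaches a level $\ell$, and average uniformly over $\ell\in[(1+c)^{-3},(1+c)^{-2}]$. Call the result $x_t(s)$.

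Its increment is $x_0(W_t-W_{t-1})$ times the fraction of levels above $\max_{u<t}x_0W_u$. This increment is continuous in $s$ and has the form required of a bet. We always have $0\le x_t\le(1+c)^{-1}$, and $x_t\ge(1+c)^{-3}$ when $s$ is settled. Put
$$
P_t=x_t\kappa+(1-x_t)\frac{P-x_0\kappa}{1-x_0}.\qquad\square
$$

*Proof of Theorem 1.* Let $C_n=\{s:|\sum_{t\le n}a_t(s)|\le n^{2/3}\}$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely $S\in C_n$ for all large $n$. By (4), the sets $C_n$ shrink to $S$. Fix a data sequence with these properties. Repeat the following round, starting from the current state $P$.

1. Choose $\delta>0$ such that $P(s,\cdot)>\frac12P(s',\cdot)$ whenever $|s-s'|\le3\delta$.
2. Read at least one observation without betting, and continue until $C_n$ is nonempty and has diameter at most $\delta$. Put $\tilde s=\min C_n$ and $\kappa=P(\tilde s,\cdot)$.
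3. Apply Lemma 1 with $c=1$ and $x_0=\frac12\min_{s,k}P(s,k)$. For $W$ take a mixture, with fixed positive weights, of the products $\prod(1+\lambda\cdot a_t(s))$. Here $\lambda$ runs over the coordinate vectors multiplied by $\pm\frac14,\pm\frac18,\dots$. Glue these bets to the unchanged state $P$, giving $P$ weight $1$ for $|s-\tilde s|\le2\delta$ and weight $0$ for $|s-\tilde s|\ge3\delta$.
4. When all $s$ with $|s-\tilde s|\ge2\delta$ are settled, the glued state exceeds $\kappa/8$ everywhere. Split with $x=1/8$. If before this the set $C_n$ contains no point of $[\tilde s-\delta,\tilde s+\delta]$, end the round without a split.

Every round ends. If $|S-\tilde s|>\delta$, then $C_n$ eventually misses $[\tilde s-\delta,\tilde s+\delta]$. If $|S-\tilde s|\le\delta$, the values to be settled satisfy $|s-S|\ge\delta$. For these, (4) and the inequality $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$ show that $W_n(s)\to\infty$ uniformly.

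Once $S\in C_n$ holds permanently, every new round has $|S-\tilde s|\le\delta$ and ends with a split. Each split stops the procedure with probability $1/8$. Hence it stops almost surely. $\square$

This proof can be started at any time and from any state, a fact we use in Section 3.

We next show that linear equations such as (2) are the only reason an exact procedure can exist.

**Lemma 2.** *Suppose that a procedure has the same output distribution $Q$ whenever the first $n$ observations are independent with distributions $\pi_t\in\Pi^{(t)}$ and are followed by a fixed independent continuation. Let $\pi'_t$ be distributions in the linear spans of the sets $\Pi^{(t)}$. Then for every set $A$ of outputs*
$$
\mathbf P_{\pi'}(\tau\le n,\ \text{output}\in A)\le Q(A).
$$

*Proof.* With the continuation fixed, the probability of an output in $A$ is affine in each of $\pi_1,\dots,\pi_n$. Each $\pi'_t$ is an affine combination of members of $\Pi^{(t)}$, because all these vectors have total mass one. The probability therefore equals $Q(A)$ at $\pi'$ as well. $\square$

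**Theorem 2.** *Let the observations take finitely many values. For $s\in J$ let $\Pi_s$ be a nonempty compact convex set of distributions, and suppose that the orthogonal projection onto $\operatorname{span}\Pi_s$ is continuous in $s$. Let each observation have an arbitrary conditional distribution in $\Pi_S$. A procedure that returns a pure event for all $S$ and all such choices exists if and only if*
$$
\Pi_S\cap\operatorname{span}\Pi_s=\varnothing\qquad\text{whenever }s\ne S. \tag{5}
$$

*Proof.* Assume (5). Let $a_t(s)$ be the projection of the indicator vector of observation $t$ onto $(\operatorname{span}\Pi_s)^\perp$. Then $\mathbf E_ta_t(S)=0$. By convexity, the distance from the empirical frequencies to $\Pi_S$ tends to zero. Compactness and (5) now give (4), so Theorem 1 applies.

Conversely, let $\pi\in\Pi_S\cap\operatorname{span}\Pi_s$ and run an exact procedure on independent observations with distribution $\pi$. Lemma 2 with $n\to\infty$ gives $f(S)\le f(s)$ and $1-f(S)\le1-f(s)$. Hence $s=S$. $\square$

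## 3. Number of pure events

We return to model (2). Let $d(S,s)$ be the Kullback–Leibler divergence between pure events with polarizations $S$ and $s$, and let $i(S)=b_0^2/(1-b_0^2S^2)$. Then
$$
d(S,s)\ge\tfrac12b_0^2(s-S)^2,\qquad d(S,s)=\tfrac12i(S)(s-S)^2\,[1+O(|s-S|)]. \tag{6}
$$
For an event with analysing power $b$ and distribution $\pi$ define
$$
G(\pi,s)=\max_{|\lambda|\le1/(1+b|s|)}\mathbf E_\pi\ln[1+\lambda a(s)]. \tag{7}
$$
This is the dual form of the divergence from $\pi$ to the distributions with $\mathbf E\,a(s)=0$; compare [10].

Let $\pi$ satisfy (2). Put $\mu=\mathbf E_\pi a(s)=(S-s)b\rho$ and $D(s)=\mathbf E_\pi a(s)^2$. Since $\ln(1+z)\le z-z^2/4$ for $|z|\le1$, the expectation in (7) is at most $\lambda\mu-\lambda^2(1-\alpha)^2/4$. The maximizer is therefore $O(|\mu|)$, and Taylor's formula gives, uniformly,
$$
G(\pi,s)\le\frac{\mu^2}{(1-\alpha)^2},\qquad G(\pi,s)=\frac{\mu^2}{2D(s)}\,[1+O(|\mu|)]. \tag{8}
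$$

Suppose that $n_j$ of the first $n$ events fall into bin $j$, and let $\bar\pi_j$ be the average of their distributions $\pi_t$. Define the *yields*
$$
Y_n=\inf_{s\in J,\ s\ne S}\frac{\sum_jn_j\,G(\bar\pi_j,s)}{d(S,s)},\qquad
Y_n^*=\inf_{s\in J,\ s\ne S}\frac{\sum_{t\le n}G(\pi_t,s)}{d(S,s)}. \tag{9}
$$
They coincide when the rate ratios are stable within each bin.

In the next two theorems $m\to\infty$ and $\varepsilon>0$ is fixed. The regime, the polarization and $n$ may vary with $m$, subject to $n=O(m)$.

**Theorem 3.** *For each $m$ there is an exact procedure, depending only on $m$, $J$, $\alpha$ and the analysing powers, with the following property. In any regimes whose first $n$ events occupy at most $N=o(m)$ bins,*
$$
\mathbf P\big(\tau>n\ \text{ and }\ Y_n\ge(1+\varepsilon)m\big)\to0 .
$$

**Theorem 4.** *Consider any procedures that are exact in all live regimes with nonrandom $j_t$ and $\pi_t$. In such regimes, $Y_n^*\le(1-\varepsilon)m$ implies $\mathbf P(\tau\le n)\to0$.*

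Thus $n$ events in stable bins are worth $Y_n$ pure events, up to $o(n)$. No procedure does better, even one tuned to the true rates. Theorem 3 guarantees the same number under any drift with the same bin averages.

To compare this with ordinary error propagation, let $s\to S$ in (9). With $\bar\rho_j$ and $\bar D_j$ computed from $\bar\pi_j$, we obtain
$$
Y_n\le\frac{F_n}{i(S)},\qquad F_n=\sum_jn_j\frac{b_j^2\bar\rho_j^{\,2}}{\bar D_j(S)}. \tag{10}
$$
For one bin, $b^2/F_n$ is the asymptotic variance of $\eta$ found in [1].

As $\alpha\to0$, (8) gives $Y_n=[1+O(\alpha)]F_n/i(S)$. So exactness is almost free when the raw asymmetry is known to be small.

For large analysing powers it has a definite price. Take one bin with $b=b_0=\alpha$, $J=[-1,1]$, $S=0$ and a large unpolarized background. With $c=\alpha s$ we have $D=1+c^2$ and $d=-\frac12\ln(1-c^2)$. Hence, as $\rho\to0$,
$$
\frac{i(S)\,Y_n}{F_n}\to\frac{\alpha^2}{(1+\alpha^2)\,|\ln(1-\alpha^2)|}. \tag{11}
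$$
For the value $\alpha=0.642$ used in [1], this equals $0.549$.

*Proof of Theorem 4.* By (6) and (8), the ratio defining $Y_n^*$ varies by a factor $1+O(\delta)$ over $0<|s-S|\le\delta$. So for a small fixed $\delta$ we can choose $s\in J$ with
$$
|s-S|\ge\delta,\qquad \sum_{t\le n}G(\pi_t,s)\le(1-\varepsilon/2)\,md,\qquad d=d(S,s).
$$

Let $\lambda_t$ attain the maximum in (7) for $\pi_t$. Optimality gives $\mathbf E_{\pi_t}[1+\lambda_ta_t(s)]^{-1}\le1$. On the support of $\pi_t$ put $\pi'_t=\pi_t/[1+\lambda_ta_t(s)]$.

If $\lambda_t$ is an interior point, $\pi'_t$ is a distribution under which $a_t(s)$ has mean zero. If $\lambda_t$ is an endpoint, some outcome has $1+\lambda_ta_t(s)=0$. Placing the missing mass on that outcome gives the same conclusion.

The distribution $\pi'_t$ may have $\rho<0$. However, the distributions satisfying (2) at $s$ have nonempty interior in the plane $\{\sum\pi=1,\ \mathbf E_\pi a_t(s)=0\}$. So $\pi'_t$ lies in their span, and Lemma 2 applies.

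Let $A$ be the set of outputs whose log-likelihood ratio of $S$ against $s$ is at least $(1-\varepsilon/4)md$. Its probability tends to one under $S$ and is at most $e^{-(1-\varepsilon/4)md}$ under $s$.

Put $\Lambda=\sum_{t\le n}\ln[1+\lambda_ta_t(s)]$. Its mean is at most $(1-\varepsilon/2)md$. Each of its independent terms $X$ satisfies $X\le\ln2$ and $\mathbf Ee^{-X}\le1$, so its variance is $O(n)$. Changing the measure from $\pi$ to $\pi'$ and using Lemma 2 and Chebyshev's inequality, we find
$$
\mathbf P(\tau\le n)\le\mathbf P(\text{output}\notin A)+\mathbf P\big(\Lambda>(1-\tfrac38\varepsilon)md\big)+e^{-\varepsilon md/8}\to0.\qquad\square
$$

We now construct the procedure of Theorem 3. For small $m$ use Theorem 1. For large $m$ put $L=\ln m$ and $h=m^{-1/4}$, and start from the state $Q_s$. The aim is to make the state almost independent of $s$, so that a single split almost always finishes.

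**Step 0: preliminary estimate.** Read events without betting until $\sum v_t\ge m/L$. Let $\tilde s$ be the point of $J$ nearest to $\sum\omega_t\sigma_t/\sum v_t$. Call $s$ *near* if $|s-\tilde s|\le2L^5/\sqrt m$ and *far* if $|s-\tilde s|\ge L^5/\sqrt m$. We bet separately on these two overlapping sets and glue the results. In the rest of the construction, sums and products begin after Step 0.

We need event weights that adapt to the unknown purity. We choose them by defensive forecasting [11]. Put $w_*=(1-\alpha)^{-2}$ and $r_t=v_t-w_ta_t(\tilde s)^2$. Keep the running sums
$$
A_j=\sum_{u:\,j_u=j}r_u,\qquad A_*=\sum_uw_ur_u,\qquad I_t=\sum_{u\le t}w_u^2a_u(\tilde s)^2 .
$$
Before the labels of event $t$ are seen, let $w_t$ be a zero of $A_{j_t}+wA_*$ in $[-w_*,w_*]$. If there is none, take $w_t=w_*$ when this function is positive and $w_t=-w_*$ when it is negative.

Since $|v_t|\le w_*a_t(\tilde s)^2$, in every case $(A_{j_t}+w_tA_*)r_t\le0$. Hence $\sum_jA_j^2+A_*^2$ increases by at most a constant per event. For every data sequence we therefore have
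$$
\sum_jA_j^2+A_*^2=O(t),\qquad \sum_{u\le t}w_uv_u=I_t+A_* . \tag{12}
$$

**Step 1a: near values.** Put
$$
\Delta=\sqrt{mf(\tilde s)(1-f(\tilde s))},\qquad I^*=(1+1/L)\,m\,i(\tilde s),\qquad\beta=\sqrt{m\,i(\tilde s)}/I^*,
$$
$$
y_t(s,k)=\frac{k-mf(s)}{\Delta}-\beta\sum_{u\le t}w_ua_u(s),\qquad\gamma_t=1-\beta^2I_t .
$$
Open accounts $M(s,k)=(1-h)Q_s(k)$. At event $t$, multiply each account with $|k-mf(\tilde s)|\le L^6\Delta$ by
$$
1+\frac{y_{t-1}(s,k)}{\gamma_{t-1}}\,\beta w_ta_t(s), \tag{13}
$$
and leave the others unchanged. This is the heat-equation hedge of game-theoretic probability [12], applied to all outputs at once. The near state is
$$
M_t(s,k)+\Big[1-\sum_lM_t(s,l)\Big]Q_s(k). \tag{14}
$$
Lemma 3 in the Appendix shows that (14) is always a state.

These bets end when $I_t\ge I^*$. The reason is the identity
$$
y_t(s,k)-y_t(\tilde s,k)=(s-\tilde s)\,\beta\,(I_t+A_*-I^*), \tag{15}
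$$
which shows that the dependence on $s$ almost vanishes at that moment.

Let $\psi(y,\gamma)=(2\pi\gamma)^{-1/2}e^{-y^2/2\gamma}$ and $K=\{k:|k-mf(\tilde s)|\le2L^3\Delta\}$. Define $\kappa$ to be the distribution on $K$ proportional to $\psi(y_t(\tilde s,k),\gamma_t)$ at the end of this step.

**Step 1b: far values.** On the same events, apply Lemma 1 with $c=1$, with the uniform distribution on $K$ as target, and with $x_0(s)=\frac12\min_{k\in K}Q_s(k)$. Use the capital $\frac12(W^{(1)}+W^{(2)})$, where
$$
W^{(1)}=\prod_t[1+\lambda(s)w_ta_t(s)],\qquad
W^{(2)}=\prod_j\ \frac12\int_{-1}^1\prod_{t:\,j_t=j}\Big[1+\frac{\ell\,a_t(s)}{1+b_j|s|}\Big]d\ell . \tag{16}
$$
Here $\lambda(s)$ is $\tilde s-s$ truncated to $|\lambda|\le1/(4w_*)$. The second capital is a universal portfolio with the bin as side information [13]. The step ends when all far values are settled. The far state then exceeds $1/[8(m+1)]$ on $K$.

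**Step 2: alignment.** When Steps 1a and 1b have both ended, apply Lemma 1 to the far state again. Take the target $\kappa$, with $x_0=m^{-2}$ and $c=2/\sqrt m$. The capital is the average of the two products $\prod[1\pm a_t(s)/\sqrt m]$ over the new events. Continue until all far values are settled.

**Step 3: split.** If the glued state exceeds $(1-2h)\kappa$ for every $s$, split with $x=1-2h$.

If this split is not allowed or does not stop the procedure, finish by Theorem 1 from the current state. Do the same at once if the total number of events reaches $m^2$, or if $|\beta\sum w_ua_u(\tilde s)|$ exceeds $L^3$ during Step 1a.

The procedure consists of bets and splits and stops in every live regime, so it is exact. Lemma 4 in the Appendix shows that, outside an event of vanishing probability, $Y_n\ge(1+\varepsilon)m$ forces the split of Step 3 to take place by event $n$. That split fails to stop the procedure with probability $2h\to0$. This proves Theorem 3.

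## 4. Conclusions

The exact cancellation of the efficiency found in [1] can be restored in the presence of background, provided that data are taken sequentially. The output of Theorem 1 is distributed exactly as an ideal background-free sample. Formula (3) and binomial confidence levels hold for every $m$, however the efficiency and the background drift. Condition (5) identifies the instabilities for which this is possible.

Formula (9) gives the number of pure events that the data contain. It is optimal for stable bins, and instability inside the bins does not reduce it. For small raw asymmetries it agrees with the usual effective number of events. For large ones, (11) shows that every exact procedure can be forced to lose a fixed fraction of that number.

The results rely on model (1): at each instant the efficiency is common to both spin states, and the sideband reproduces the background. Exactness holds at finite statistics, while optimality is asymptotic and is proved for $o(n)$ bins. We have not bounded the computing cost, or the mean duration of the rarely used final stage.

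## 5. Appendix

Below, $C$ denotes a constant and $m$ is sufficiently large.

**Lemma 3.** *For every data sequence, throughout Step 1a, for all near $s$ and all $k$ with $|k-mf(\tilde s)|\le L^6\Delta$,*
$$
M_t(s,k)=(1-h)\,\Delta^{-1}\psi(y_t(s,k),\gamma_t)\,[1+O(L^C/\sqrt m)]. \tag{17}
$$
*The constants depend only on $\alpha$ and $b_0$. Moreover, (14) is a state.*

*Proof.* We have $\beta=O(m^{-1/2})$, $\beta^2I^*=L/(L+1)$ and $I_t\le I^*+O(1)$. Hence $1/(2L)\le\gamma_t\le1$. Since $t\le m^2$, (12) gives $A_*=O(m)$. Identity (15) and the interruption rule then give $|y_t(s,k)|\le2L^6$. In particular, the factors (13) are positive.

Put $e=\beta w_ta_t(s)$ and $\tilde e=\beta w_ta_t(\tilde s)$. Then $\tilde e=O(m^{-1/2})$ and $e=\tilde e\,[1+O(L^5/\sqrt m)]$. Event $t$ changes $(y,\gamma)$ to $(y-e,\gamma-\tilde e^2)$. By Taylor's formula, the change in $\ln\psi$ is
$$
\frac{ye}\gamma-\frac{e^2}{2\gamma}+\tilde e^2\Big(\frac1{2\gamma}-\frac{y^2}{2\gamma^2}\Big)+O(L^C|\tilde e|^3)
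=\ln\Big(1+\frac{ye}\gamma\Big)+O\Big(\frac{L^C\tilde e^2}{\sqrt m}\Big).
$$
The sum of $\tilde e^2$ over the events is $\beta^2I_t\le1$. At the start, (17) follows from Stirling's formula. It therefore holds throughout.

By comparison with an integral, the sum of $\Delta^{-1}\psi(y_t(s,k),\gamma_t)$ over all integers $k$ is $1+O(\sqrt{L/m})$. The unchanged accounts total $o(h)$, by Hoeffding's inequality. Thus $\sum_kM_t\le1-h+o(h)<1$, and (14) is strictly positive. It has total mass one, is continuous in $s$, starts at $Q_s$, and has increments proportional to $a_t(s)$. $\square$

For the last lemma, set $w_t=0$ during Step 0 and continue the rule for $w_t$ indefinitely. Let $\mathbf 1_t\in\mathbb R^4$ be the indicator vector of $(\sigma_t,\omega_t)$. Let $\mathcal E$ be the event that, for all $t\le n$,
$$
\Big|\sum_{u\le t}a_u(S)\Big|,\quad\Big|\sum_{u\le t}w_ua_u(S)\Big|,\quad\Big|\sum_{u\le t}(v_u-b_u\rho_u)\Big|\ \le\ L\sqrt m, \tag{18}
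$$
$$
\sum_j\Big\|\sum_{u\le t,\ j_u=j}(\mathbf 1_u-\pi_u)\Big\|_1\le(N/m)^{1/4}\,m . \tag{19}
$$
In these two formulas the sums start at the first event.

**Lemma 4.** *Under the assumptions of Theorem 3, $\mathbf P(\mathcal E)\to1$. On $\mathcal E$, if $Y_n\ge(1+\varepsilon)m$, the split of Step 3 is made by event $n$.*

*Proof.* The maximal form of Azuma's inequality gives (18) with probability tending to one. The vectors in (19) together form a martingale whose squared Euclidean norm has mean at most $n$. It has at most $4N$ nonzero coordinates. By the Cauchy–Schwarz and Doob inequalities, (19) fails with probability $O(\sqrt{N/m})$.

From now on assume $\mathcal E$ and $Y_n\ge(1+\varepsilon)m$.

*(a) Time for Steps 0 and 2.* The function $G$ is convex in $\pi$. By (6) and (8), deleting any set of events therefore lowers the yield $Y_n$ by at most $C\sum b_t\rho_t$, summed over that set. In particular, $\sum_{t\le n}b_t\rho_t\ge m/C$.

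By (18), Step 0 ends at a time $n_0<n$, with
$$
\sum_{t\le n_0}b_t\rho_t\le2m/L,\qquad|\tilde s-S|\le L^2/\sqrt m .
$$
Let $n'$ be the last time for which $\sum_{n'<t\le n}b_t\rho_t\ge2m/L$. Then $n'>n_0$, and the events $n_0<t\le n'$ have yield
$$
Y'\ge Y_n-O(m/L)\ge(1+\varepsilon/2)m .
$$
In parts (b) and (c), the numbers $n_j$ and the bin averages refer to these events.

*(b) Near values.* Put $c_j=b_j\bar\rho_j/\bar D_j(S)$, so that $|c_j|\le w_*$. For an event in bin $j$, the inequality $w^2\ge2c_jw-c_j^2$ gives
$$
w_t^2a_t(\tilde s)^2\ge2c_jv_t-c_j^2a_t(\tilde s)^2-2c_jr_t .
$$
Sum over the events. The last terms contribute $O(\sqrt{Nn})=o(m)$, by (12). Replacing $\tilde s$ by $S$ costs $o(m)$. By (19), so does replacing the observed frequencies by $\bar\pi_j$. Using (10), we obtain
$$
I_{n'}\ge\sum_jn_j\frac{b_j^2\bar\rho_j^{\,2}}{\bar D_j(S)}-o(m)\ge(1+\varepsilon/3)\,m\,i(S)>I^*. \tag{20}
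$$

By (18) and the bound on $|\tilde s-S|$, we have $\beta\sum w_ua_u(\tilde s)=O(L^2)$ up to time $n$. So Step 1a ends by time $n'$ without interruption.

At its end, (12) and (15) give $y_t(s,k)-y_t(\tilde s,k)=O(L^5/\sqrt m)$ for every near $s$. Also $\Delta^{-1}\sum_{k\in K}\psi(y_t(\tilde s,k),\gamma_t)=1+o(h)$. By Lemma 3, the near state is therefore at least $(1-h-o(h))\kappa$, and it exceeds $(1-2h)\kappa$.

*(c) Far values.* For far $s$ we have $\sqrt m\,|s-S|\ge L^5/2$. For $k\in K$ we have $k/m=f(S)+O(L^3/\sqrt m)$. The standard bound $Q_s(k)\ge(m+1)^{-1}\exp[-m\,\mathrm{KL}(k/m\,\|\,f(s))]$ then gives, uniformly in far $s$,
$$
\ln\frac1{x_0(s)}\le m\,d(S,s)+O\big(L^3\sqrt m\,|s-S|+L^6\big)=[1+o(1)]\,m\,d(S,s). \tag{21}
$$
It suffices to show that one of the capitals (16) has logarithm at least $(1+\varepsilon/4)\,m\,d(S,s)$ at time $n'$. Fix a small $\delta>0$.

First let $|s-S|\le\delta$. Then $\lambda(s)=\tilde s-s=(S-s)[1+o(1)]$. By (12) and (18),
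$$
\sum w_ta_t(s)=(S-s)[I_{n'}+O(\sqrt m)]+O(L\sqrt m)=(S-s)I_{n'}[1+o(1)].
$$
Expanding the logarithm gives
$$
\ln W^{(1)}=\tfrac12(S-s)^2I_{n'}\,[1+O(\delta)+o(1)].
$$
By (6) and (20), this is large enough when $\delta$ is small.

Now let $|s-S|>\delta$. In the variable $p=(1+\ell)/2$, the integrand for bin $j$ in (16) is a nonnegative combination of the monomials $p^q(1-p)^{n_j-q}$. The integral of each monomial over $[0,1]$ is at least its maximum divided by $n_j+1$. The same therefore holds for the integrand. The total loss in the logarithm is at most
$$
\sum_j\ln(n_j+1)\le N\ln(1+n/N)=o(m).
$$

In bin $j$, evaluate the integrand at $1-\varepsilon'$ times the stake that attains $G(\bar\pi_j,s)$, where $\varepsilon'>0$ is small and fixed. All factors then lie in $[\varepsilon',2]$. By concavity, their mean logarithm under $\bar\pi_j$ is at least $(1-\varepsilon')G(\bar\pi_j,s)$. With (19) this gives
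$$
\ln W^{(2)}\ge(1-\varepsilon')\,Y'\,d(S,s)-o(m).
$$
This is large enough, because $d(S,s)\ge b_0^2\delta^2/2$. Hence Step 1b also ends by time $n'$.

*(d) Alignment.* Let Step 2 begin after event $n_1\le n'$. By (18) and the choice of $n'$, we have $\sum_{n_1<t\le n}v_t\ge m/L$. For every far $s$, therefore,
$$
\Big|\sum_{n_1<t\le n}a_t(s)\Big|\ge|s-S|\,\frac mL-2L\sqrt m\ge\tfrac13L^4\sqrt m .
$$
At time $n$ the logarithm of the capital is at least $L^4/3-4n/m-\ln2$. This exceeds $\ln(1/x_0)=2L$, so all far values are settled by time $n$.

By Lemma 1, the far state then exceeds $(1+2/\sqrt m)^{-3}\kappa\ge(1-2h)\kappa$. Together with (b), this shows that the glued state exceeds $(1-2h)\kappa$ for every $s\in J$, and the split is made. $\square$
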